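# Augmenting multipartite digraph edge-connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given a digraph, a target $k$, and a partition of the vertices into two or more blocks. We determine how many new edges between different blocks are needed to make the digraph $k$-edge-connected, when parallel edges are allowed. The result holds more generally for covering an integer-valued crossing supermodular function. The optimum equals the value of the natural linear relaxation, rounded up. It is given by a min-max formula with no exceptional cases, in terms of lists of sets in which no permitted edge enters more than three sets. Two of the blocks always determine the optimum. For digraphs we obtain a polynomial-time algorithm. This extends a theorem of Gabow and Jordán, which treats two blocks and an increase of the connectivity by one.

## 1 Introduction

In the *multipartite digraph edge-connectivity augmentation problem* the input is a digraph $D$, an integer $k$, and a partition $\mathcal P$ of the vertex set $V$ into at least two nonempty blocks. An edge is *legal* if its ends lie in different blocks. The task is to make $D$ $k$-edge-connected with as few new legal edges as possible. Parallel edges are allowed, and the edges of $D$ need not be legal.

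We treat a more general problem. Let $p$ be an integer-valued crossing supermodular function on a crossing family $\mathcal I$ of nonempty proper subsets of $V$. A *cover* is a multiset of legal edges such that at least $p(Z)$ of them enter each $Z\in\mathcal I$. Let $OPT$ be the least size of a cover. Augmentation is the case where $p(Z)$ is $k$ minus the in-degree of $Z$ in $D$.

The closest earlier work is by Gabow and Jordán. In [9] they solve the case of two blocks and $p\equiv1$, which includes raising the connectivity by one. They show that $OPT$ equals a subpartition bound $\Phi$, except on six infinite families of "blockers", where it is $\Phi+1$. This extends their theorem on strong connectivity [8]. For two blocks and an arbitrary target, their algorithm in [10] uses at most $k$ edges more than the optimum.

Without a partition the problem was solved by Frank [5], and in a more general form by Frank and Jordán [7]. The undirected problem with an arbitrary partition was solved by Bang-Jensen, Gabow, Jordán and Szigeti [1]. Its supermodular version is due to Bernáth, Grappe and Szigeti [2].

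Our main result solves the directed problem for every $\mathcal P$ and every $p$. A list $\mathcal K$ of members of $\mathcal I$, possibly empty and possibly with repetitions, has *width at most $w$* if each legal edge enters at most $w$ of its entries. Write $p(\mathcal K)$ for the sum of $p$ over the entries. Any cover has at least $p(\mathcal K)/w$ edges. Theorem 5.3 states that

$$OPT=\max\Big\{\Big\lceil \frac{p(\mathcal K)}{w}\Big\rceil:\ w\in\{1,2,3\},\ \mathcal K\text{ has width at most }w\Big\},$$

and that this number is the fractional optimum rounded up.

It follows that there are two blocks such that permitting edges inside all the other blocks does not lower $OPT$. Together with [9], this extends the blocker theorem to any number of blocks. An example on six vertices shows that the rounding, the width three and the second block are all needed.

We also obtain a polynomial-time algorithm for the augmentation problem, with $k$ given in binary and the number of blocks part of the input. It uses linear programming, and does not improve the running time of [9] in the case treated there.

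Section 2 collects the tools. Section 3 studies dual solutions and evaluates the fractional optimum. Section 4 rounds two special kinds of fractional solution, and Section 5 reduces the theorem to them. Section 6 gives the consequences and the example, and Section 7 the algorithm. The rest of this section fixes notation.

Sets $Z,Z'$ *cross* if $Z\cap Z'$, $Z-Z'$, $Z'-Z$ and $V-(Z\cup Z')$ are all nonempty. A family with no crossing pair is *cross-free*. We put $p=-\infty$ outside $\mathcal I$. Our assumption is then that
$$p(Z)+p(Z')\le p(Z\cap Z')+p(Z\cup Z')$$
for all crossing pairs. The function $\bar p(Z)=p(V-Z)$ has the same property. A set *splits* $G$ if it contains some but not all of $G$. For a vector $m$, $m(Z)$ is the sum of its entries on $Z$. Congruences are modulo 1, $\operatorname{fr}(a)$ is the fractional part of $a$, and $a^+=\max\{a,0\}$. A statement in square brackets has value 1 if true and 0 otherwise.

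Let $x$ be a nonnegative weighting of directed edges. Its *size* is its total weight. We write $\rho_x(Z)$ for the weight entering $Z$, $e_x(Z)$ for the weight inside $Z$, and $i,o$ for the in-degree and out-degree vectors. Thus $\rho_x(Z)=i(Z)-e_x(Z)$ and $\rho_x(V-Z)=o(Z)-e_x(Z)$. We say $x$ *satisfies* $p$ if $\rho_x\ge p$. Equivalently $e_x\le f$, where

$$f(Z)=\min\{i(Z)-p(Z),\ o(Z)-\bar p(Z)\}.$$

For such an $x$, a set $Z$ is *in-tight* if $\rho_x(Z)=p(Z)$, and *out-tight* if $V-Z$ is in-tight. It is *tight* if either holds, that is, if $e_x(Z)=f(Z)$. A *fractional cover* is a weighting of legal edges that satisfies $p$, and $OPT^*$ is the least size of one. Covers exist, since some legal edge enters each nonempty proper subset of $V$.

## 2 Basic notions

### 2.1 Uncrossing

We use two standard facts. First, if $Z,Z'$ cross and neither crosses $C$, then neither $Z\cap Z'$ nor $Z\cup Z'$ crosses $C$. Second, $\rho_x(Z)+\rho_x(Z')$ exceeds $\rho_x(Z\cap Z')+\rho_x(Z\cup Z')$ by the weight of the edges joining $Z-Z'$ and $Z'-Z$. Hence two crossing in-tight sets have an in-tight intersection and union, and no edge joins their differences.

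**Lemma 2.1** *Let $g$ be submodular, and let $\mathcal C$ be a cross-free family on which $g=p$. If $g\ge p$ on the sets that cross no member of $\mathcal C$, then $g\ge p$ everywhere.*

**Proof:** Take a violating set $Z$ that crosses the fewest members of $\mathcal C$, and let $C$ be one of them. The sets $Z\cap C$ and $Z\cup C$ cross fewer members. So $g(Z)+g(C)\ge p(Z\cap C)+p(Z\cup C)\ge p(Z)+p(C)$, a contradiction. □

### 2.2 Degree vectors

The next lemma is Frank's abstract form [6] of Mader's directed splitting theorem [12]. We include its short proof.

**Lemma 2.2** *Let $q$ be an integral crossing supermodular function. Let $i,o$ be nonnegative integral vectors with the same total $\gamma$, such that $q(Z)\le\min\{i(Z),o(V-Z)\}$ for all $Z$. Then some digraph with degrees $i,o$, possibly with loops, satisfies $q$.*

**Proof:** Use induction on $\gamma$, the case $\gamma=0$ being trivial. Fix $t$ with $o(t)>0$. Call $Z\ni t$ critical if $i(Z)=q(Z)$ or $o(Z)=q(V-Z)$. A critical set has $i(Z)+o(Z)\le\gamma$. Hence $i(Z)<\gamma$, and no two critical sets have union $V$. So two critical sets $Z,Z'$ that are not nested must cross.

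If they are of the same kind, their union is critical. If they are of different kinds then, with suitable names,
$$i(Z)+o(Z')=q(Z)+q(V-Z')\le i(Z-Z')+o(Z'-Z),$$
contradicting $o(t)>0$. So some $h$ with $i(h)>0$ lies in no critical set. Take the edge $th$, and reduce $o(t)$, $i(h)$ and $q$ accordingly. The hypothesis is preserved. □

We also need two integrality properties of polymatroids, due to Edmonds [3]. Let $r$ map the subsets of $U$ to $\mathbb Z\cup\{-\infty\}$, with $r(\emptyset)=-\infty$, and be supermodular on pairs with nonempty intersection. The restrictions of $p$ and $\bar p$ to any $U\ne V$ are examples. A nonnegative vector $m$ *serves* $r$ if $m(Z)\ge r(Z)$ for all $Z$.

**Lemma 2.3** *(i) Let $\emptyset\ne A\subseteq U$ and let $n$ be an integer. Suppose $r\le0$ on the sets disjoint from $A$, and $r$ sums to at most $n$ over every subpartition of $U$, including the empty one. Then an integral vector supported on $A$ with total $n$ serves $r$.*

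*(ii) Let $m_1,m_2\ge0$, where $m_1+m_2$ serves $r$ and has total $r(U)$. Then $m_1,m_2$ can be replaced by integral vectors with the same properties and no larger supports. The new total of $m_1$ can be prescribed as either $\lfloor m_1(U)\rfloor$ or $\lceil m_1(U)\rceil$.*

Part (i) is the min-max theorem for contra-polymatroids. Part (ii) follows because a base polyhedron stays integral when integral bounds are placed on the sum over one subset of the coordinates.

### 2.3 Plans and frames

Fix distinct blocks $P,Q$. An *$\alpha$-edge* has its tail outside $Q$ and its head outside $P$. A *$\beta$-edge* has its tail outside $P$ and its head outside $Q$. Each legal edge belongs to at least one of these two classes.

A *plan* prescribes degrees for the two classes. It consists of nonnegative vectors $o_\alpha,i_\beta$ that vanish on $Q$ and $i_\alpha,o_\beta$ that vanish on $P$, with
$$o_\alpha(V)=i_\alpha(V)=:\gamma_\alpha,\qquad o_\beta(V)=i_\beta(V)=:\gamma_\beta.$$
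Its size is $\gamma_\alpha+\gamma_\beta$. Put $i=i_\alpha+i_\beta$, $o=o_\alpha+o_\beta$, $\alpha=o_\alpha+i_\alpha$ and $\beta=o_\beta+i_\beta$. Define

$$e(Z)=(\alpha(Z)-\gamma_\alpha)^++(\beta(Z)-\gamma_\beta)^+,$$
$$g(Z)=i(Z)-e(Z)=\min\{i_\alpha(Z),o_\alpha(V-Z)\}+\min\{i_\beta(Z),o_\beta(V-Z)\}.$$

Both terms of $e$ are supermodular, so both terms of $g$ are submodular. Also $g(V-Z)=o(Z)-e(Z)$. The plan is *feasible* if $g\ge p$, that is, if $e\le f$. Tight sets are defined with $g$ in place of $\rho_x$. Assigning a class to each edge of a fractional cover $x$ gives a feasible plan, because $\rho_x\le g$.

A *frame* for a feasible plan is a pair of disjoint nonempty tight sets $X,Y$ such that:

- $\alpha(X)\ge\gamma_\alpha$, and within $X$ the vector $o_\alpha$ is supported on $P$ and $i_\alpha$ on $Q$;
- $\beta(Y)\ge\gamma_\beta$, and within $Y$ the vector $o_\beta$ is supported on $Q$ and $i_\beta$ on $P$.

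We always write $M=V-X-Y$. Up to complementation, a set that crosses neither $X$ nor $Y$ has one of the four forms below. The two inequalities in the definition of a frame give

$$\begin{aligned}
e(Z)&=(\alpha(Z)-\gamma_\alpha)^+ &&(Z\subseteq X), &\qquad e(Z)&=0 &&(Z\subseteq M),\\
e(Z)&=(\beta(Z)-\gamma_\beta)^+ &&(Z\subseteq Y), & e(X\cup Z)&=e(X)+\alpha(Z) &&(Z\subseteq M).
\end{aligned}\tag{1}$$

**Lemma 2.4** *A feasible integral plan with a frame $X,Y$ is realized by a cover $F_\alpha\cup F_\beta$ with the prescribed class degrees. Every edge of $F_\alpha$ has an end in $X$, every edge of $F_\beta$ has an end in $Y$, and $X,Y$ are tight for this cover.*

**Proof:** Apply Lemma 2.2 to $i_\alpha,o_\alpha$ and to $p$ minus the second term of $g$. This gives $F_\alpha$. Apply it to $i_\beta,o_\beta$ and $p-\rho_{F_\alpha}$ to get $F_\beta$. The union satisfies $p$.

The number of edges of $F_\alpha$ inside $X$ is $\alpha(X)-\gamma_\alpha=f(X)$ plus the number that avoid $X$. So none avoids $X$, and $X$ is tight. An edge of $F_\alpha$ with tail in $X$ leaves $P$, and one with head in $X$ enters $Q$. Hence all are legal. The same argument applies to $F_\beta$. □

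### 2.4 Choosing classes in the middle

Let $X,Y$ be disjoint and nonempty. Suppose we have two subpartitions of $M$, whose members are called *head groups* and *tail groups*. Each group $G$ has an integral *size* and a real number $z_G$ between 0 and that size.

A set $Z\subseteq M$ is *closed* if it splits no group. For closed $Z$, let $i(Z)$ and $o(Z)$ be the total sizes of its head groups and of its tail groups. Let $z(Z)$ be the sum of $z_G$ over all its groups.

**Lemma 2.5** *Suppose $z(M),A,B$ are integers with $A+B>z(M)$. Suppose each closed $Z$ has $p(Z)\le i(Z)$, $\bar p(Z)\le o(Z)$ and*
$$p(X\cup Z)\le A+i(Z)-z(Z),\qquad \bar p(X\cup Z)\le B+o(Z)-z(Z).\tag{2}$$
*Then $z$ can be changed so that at most one head group and at most one tail group have a fractional value. The change stays between $\lfloor z\rfloor$ and $\lceil z\rceil$. It preserves (2), the total over the head groups, and the total over the tail groups.*

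**Proof:** Replace $z$ by a vertex of the polytope of permitted vectors. Call $Z$ binding if it has equality in one of the inequalities (2). Let $Z,Z'$ be binding and not nested. If they bind the same inequality, so do their union and intersection.

Suppose $Z$ binds the first inequality and $Z'$ the second. We have $z(Z)+z(Z')\le z(M)+i(Z\cap Z')+o(Z\cap Z')$. Hence
$$p(X\cup Z)+\bar p(X\cup Z')>i(Z-Z')+o(Z'-Z)\ge p(Z-Z')+\bar p(Z'-Z).$$
This contradicts supermodularity for the crossing sets $X\cup Z$ and $V-X-Z'$.

So the binding sets, with $\emptyset$ and $M$, form a lattice on which $z$ is integral. Call two groups equivalent if no set of this lattice separates them. Each equivalence class has an integral sum.

Suppose there are $N$ fractional values, lying in $c$ classes. Then $N\ge2c$. At a vertex these values are determined by the $c$ class sums and the head total, so $N\le c+1$. Thus either $N=0$, or $N=2$ and $c=1$. In the latter case the head total must separate the two groups. □

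## 3 Dual solutions

Throughout this section $y$ is a positive weighting of a cross-free family $\mathcal L\subseteq\mathcal I$, and $y(uv)$ is the total weight of the members entered by $uv$. The vector $\kappa$ is either zero or the indicator of one vertex. We assume that for some number $\lambda$,

$$y(uv)+\kappa(v)\le\lambda\quad\text{for every legal edge }uv.\tag{3}$$

Each linear program below has an optimal dual solution with cross-free support, by the usual argument. Moving weight from two crossing sets to their intersection and union increases no $y(uv)$, does not decrease $\sum y_Zp(Z)$, and decreases $\sum y_Z|Z||V-Z|$.

We use the tree representation of Edmonds and Giles [4]. The vertices of $V$ are placed at nodes of a directed tree whose arcs correspond to the members of $\mathcal L$. Each member consists of the vertices on the head side of its arc.

Give the arc of $Z$ length $y_Z$, and regard the tree as a continuous space. Let $d(c,c')$ be the length of that part of the path from $c$ to $c'$ which follows the direction of the arcs. Then $y(uv)=d(u,v)$. Also $d(u,v)\le d(u,c)+d(c,v)$, with equality exactly when $c$ is on the path from $u$ to $v$. A *branch* at $c$ is a component of the tree minus $c$.

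### 3.1 Two special blocks

**Lemma 3.1** *At most two blocks contain vertices $u,v$, possibly equal, with $d(u,v)+\kappa(v)>\lambda$.*

**Proof:** Suppose $(u_j,v_j)$, $j=1,2,3$, are such pairs in three blocks. For $j\ne k$, (3) gives
$$d(u_j,v_j)+d(u_k,v_k)>d(u_j,v_k)+d(u_k,v_j).$$
Some arc contributes more to the left side than to the right. That arc separates $\{u_j,v_k\}$ from $\{u_k,v_j\}$. So the three paths from $u_j$ to $v_j$ meet pairwise, and hence share a node $c$.

Write $j\to k$ if $u_j$ and $v_k$ lie in one branch at $c$. We never have $j\to j$. The separating arcs show that $j\to k$ or $k\to j$ whenever $j\ne k$. If $j\to k$ and $j\to l$ with $k\ne l$, then $v_k,v_l$ share a branch, which rules out both $k\to l$ and $l\to k$. So the relation is exactly a directed triangle.

Let $\sigma$ be the opposite cyclic permutation. Each path from $u_j$ to $v_{\sigma(j)}$ contains $c$. Hence
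$$\sum_j\big(d(u_j,v_{\sigma(j)})+\kappa(v_{\sigma(j)})\big)=\sum_j\big(d(u_j,v_j)+\kappa(v_j)\big)>3\lambda,$$
contradicting (3). □

Choose distinct blocks $P,Q$ that include all such blocks. The inequality in (3) then holds for every $\alpha$-edge and every $\beta$-edge, legal or not.

### 3.2 The spine

Call a point $c$ an *$\alpha$-gate* if
$$\max_{u\notin Q}d(u,c)+\max_{v\notin P}\big(d(c,v)+\kappa(v)\big)\le\lambda.$$
A point $c$ that minimizes the left side is a gate. This is clear if $c$ lies on the path between a maximizing $u$ and a maximizing $v$. Otherwise all maximizers lie in one branch at $c$, and a small step into that branch lowers the left side. Define $\beta$-gates by exchanging $P$ and $Q$.

Choose an $\alpha$-gate and a $\beta$-gate at the least undirected distance, and subdivide arcs so that both are nodes. The path $c_0,\dots,c_m$ from the first to the second is the *spine*. A vertex $v$ has *position* $\pi(v)=j$ if its nearest spine node is $c_j$. Let $V_j$ be the set of vertices at position $j$, and let $W_k=V_0\cup\dots\cup V_{k-1}$.

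Arc $k$ of the spine joins $c_{k-1}$ and $c_k$ and has length $\ell_k>0$. It is *backward* if it points toward $c_0$, and then it represents $W_k$. Otherwise it is *forward* and represents $V-W_k$.

The *depths* of a vertex $v\in V_j$ are $D^+(v)=d(c_j,v)+\kappa(v)$ and $D^-(v)=d(v,c_j)$. Put $r_\alpha=\max_{u\notin Q}d(u,c_0)$ and $r_\beta=\max_{u\notin P}d(u,c_m)$. Define four *ceilings*:

$$\begin{aligned}
O_\alpha(j)&=r_\alpha-d(c_j,c_0), & I_\alpha(j)&=\lambda-r_\alpha-d(c_0,c_j),\\
O_\beta(j)&=r_\beta-d(c_j,c_m), & I_\beta(j)&=\lambda-r_\beta-d(c_m,c_j).
\end{aligned}$$

For $v\in V_j$ the gate inequalities say that

$$\begin{aligned}
v\notin P&\ \Rightarrow\ D^+(v)\le I_\alpha(j)\text{ and }D^-(v)\le O_\beta(j),\\
v\notin Q&\ \Rightarrow\ D^+(v)\le I_\beta(j)\text{ and }D^-(v)\le O_\alpha(j).
\end{aligned}\tag{4}$$

The ceilings obey the following *step rule* as we pass from position $k-1$ to position $k$. On a backward arc, $O_\alpha$ falls and $I_\beta$ rises by $\ell_k$. On a forward arc, $I_\alpha$ falls and $O_\beta$ rises by $\ell_k$. The other two ceilings do not change. In particular $I_\alpha-I_\beta$ and $O_\alpha-O_\beta$ strictly decrease along the spine.

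The construction is symmetric under exchanging $P$ with $Q$ and $\alpha$ with $\beta$, and reversing the spine.

**Lemma 3.2** *Neither $V_0$ nor $V_m$ is contained in $P$ or in $Q$. All ceilings are nonnegative.*

**Proof:** The first claim is clear if $m=0$, so let $m\ge1$. Suppose $V_0\subseteq Q$. Moving from $c_0$ to $c_1$ lowers the first maximum in the definition of an $\alpha$-gate by $d(c_1,c_0)$, and raises the second by at most that amount. So $c_1$ is an $\alpha$-gate closer to $c_m$, a contradiction. If $V_0\subseteq P$, the second maximum falls by $d(c_0,c_1)$ and the first rises by at most that amount. The case of $V_m$ is symmetric.

Now (4) shows that $I_\beta(0)$, $O_\beta(0)$, $I_\alpha(m)$ and $O_\alpha(m)$ are nonnegative. By the step rule these are the smallest values of the ceilings. □

For $\tau>0$, the *in-level* of height $\tau$ at position $j$ is $\{v\in V_j:D^+(v)\ge\tau\}$. It is a disjoint union of members of $\mathcal L$, which we call its *pieces*, possibly together with the one vertex that has $\kappa=1$. The pieces correspond to the arcs that point away from the spine and on which $d(c_j,\cdot)$ first reaches $\tau$.

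*Out-levels* are defined with $D^-$. An out-level is a disjoint union of pieces whose complements belong to $\mathcal L$.

### 3.3 The lower bound

Let $\Psi$ be the maximum of $p(\mathcal K)/w$ over $w\in\{1,2,3\}$ and lists $\mathcal K$ of width at most $w$.

**Lemma 3.3** $OPT^*=\Psi$.

**Proof:** Clearly $OPT^*\ge\Psi$. For the converse take an optimal dual solution $y$ with cross-free support. Then $\sum y_Zp(Z)=OPT^*$, and (3) holds with $\lambda=1$ and $\kappa=0$. We split this solution into integral ones of width at most three.

Keep the positions and the directions of the spine arcs fixed. A *profile* is any choice of nonnegative lengths $\ell_k$ and nonnegative ceilings that obey the step rule and have $I_\alpha(0)+O_\alpha(0)=I_\beta(m)+O_\beta(m)$. This common value is its *width*. The solution $y$ gives a profile of width 1.

For $U\subseteq V$, fix a subpartition $\mathcal S^+(U)$ of $U$ with the largest sum of $p$. Let $\mathcal S^-(U)$ consist of the complements in $V$ of the members of a subpartition of $U$ with the largest sum of $\bar p$. A profile defines a weighted family. The set of arc $k$ gets weight $\ell_k$, and each position $j$ contributes the following.

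| Sets | Weight | Sets | Weight |
|---|---|---|---|
| $\mathcal S^+(V_j)$ | $\min\{I_\alpha,I_\beta\}$ | $\mathcal S^-(V_j)$ | $\min\{O_\alpha,O_\beta\}$ |
| $\mathcal S^+(V_j\cap Q)$ | $(I_\alpha-I_\beta)^+$ | $\mathcal S^-(V_j\cap P)$ | $(O_\alpha-O_\beta)^+$ |
| $\mathcal S^+(V_j\cap P)$ | $(I_\beta-I_\alpha)^+$ | $\mathcal S^-(V_j\cap Q)$ | $(O_\beta-O_\alpha)^+$ |

An $\alpha$-edge $uv$ enters weight at most $O_\alpha(\pi(u))+I_\alpha(\pi(v))$ from the table. By the step rule it enters weight at most $O_\alpha(0)+I_\alpha(0)$ in all. The argument for $\beta$-edges is symmetric. So an integral profile of width $w$ gives a list of width at most $w$.

The *value* of a profile is the weighted sum of $p$ over its family. The profile of $y$ has value at least $OPT^*$. To see this, write the contribution of the arcs off the spine as an integral over $\tau$ of the contributions of the pieces of the levels. By (4), a level whose height exceeds one of its two ceilings lies in the block shown in the table. A level whose height exceeds both is empty.

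Put $\Delta=I_\alpha-I_\beta$ and $\Delta'=O_\alpha-O_\beta$. The value is additive on profiles whose functions $\Delta$ never have opposite signs, and whose functions $\Delta'$ never have opposite signs. It therefore suffices to decompose our profile, respecting signs, into a nonnegative combination of integral profiles of widths 1, 2 and 3.

The step rule gives $\Delta'(0)=-\Delta(m)$ and $\Delta'(m)=-\Delta(0)$. If $\Delta(m)>0$, subtract $\Delta(m)$ times the profile that has $I_\alpha\equiv O_\beta\equiv1$ and everything else zero. That profile has width 1, and the remainder is a profile with compatible signs. Treat $\Delta(0)<0$ symmetrically.

Now both $\Delta$ and $\Delta'$ start nonnegative and end nonpositive. After subdividing spine arcs by empty positions, there are positions $H,T$ with $\Delta(H)=\Delta'(T)=0$. By monotonicity, all profiles that satisfy these two equations have compatible signs.

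These profiles are exactly the nonnegative circulations in a digraph on four nodes $n_0,n_1,n_2,n_3$, with the following arcs.

- The arcs $n_3n_1$, $n_3n_2$, $n_1n_3$ and $n_2n_3$ carry $I_\alpha(m)$, $O_\alpha(m)$, $I_\beta(0)$ and $O_\beta(0)$ respectively.
- A backward spine arc $k$ gives an arc carrying $\ell_k$. Its tail is $n_1$ if $k\le H$ and $n_0$ otherwise. Its head is $n_2$ if $k>T$ and $n_0$ otherwise.
- A forward spine arc $k$ gives an arc carrying $\ell_k$. Its tail is $n_2$ if $k\le T$ and $n_0$ otherwise. Its head is $n_1$ if $k>H$ and $n_0$ otherwise.

Conservation at $n_1$ is the equation $\Delta(H)=0$, and at $n_2$ it is $\Delta'(T)=0$. At $n_3$ it says that the two expressions for the width agree.

The width equals $I_\alpha(m)+O_\alpha(m)+\sum\ell_k$, which is the total flow on arcs with head $n_0$, $n_1$ or $n_2$. So a simple directed cycle, or a loop, is an integral profile of width 1, 2 or 3. Decomposing the circulation into cycles completes the proof. □

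## 4 Rounding on a frame

The first lemma handles a fractional degree, and the second a fractional edge. In both, $\gamma$ is an integer.

**Lemma 4.1** *Let a feasible plan of size $\gamma$ have a frame with $X$ in-tight and $Y$ out-tight. Let $u\in Y\cap P$ have nonintegral $i(u)$. Assume the following.*

*(a) Neither $X$ nor $Y$ is contained in $P$ or in $Q$.*

*(b) There are pairwise disjoint sets avoiding $u$, called head cells and tail cells. Each head cell $G$ lies in $X\cap Q$ or $Y\cap P$ and has $i(G)=p(G)$. Each tail cell $G$ lies in $X\cap P$ or $Y\cap Q$ and has $o(G)=\bar p(G)$. The cells contain the support of $\alpha$ in $X$ and the support of $\beta$ in $Y-u$.*

*(c) Each $v\in M$ with $i_\beta(v)>0$ lies in an in-tight subset of $M$. Each $v\in M$ with $o_\alpha(v)>0$ lies in an out-tight subset of $M$.*

*Then there is a cover of size $\gamma$.*

**Proof:** We make the plan integral while keeping the frame, and then apply Lemma 2.4.

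*Step 1: the cells.* Use Lemma 2.3(ii), with $m_2=0$, to make $i$ integral on each head cell and $o$ integral on each tail cell. The function $g$ is unchanged on sets that split no cell. On subsets of a cell $e$ vanishes by (1), so these subsets still have $e\le f$. By Lemma 2.1 the plan remains feasible. Now $\alpha$ is integral on $X$, and $\beta$ is integral on $Y-u$.

*Step 2: groups in $M$.* Suppose $v\in M$ has $i(v)>0$ and lies in no in-tight subset of $M$. By (c), $i(v)=i_\alpha(v)$. Move this weight to a vertex of $Y-P$, until it is exhausted or $v$ lies in an in-tight subset of $M$. Likewise, if $v\in M$ lies in no out-tight subset of $M$, move $o_\beta(v)$ to a vertex of $X-P$, with the corresponding stopping rule. By (1) and Lemma 2.1 these moves preserve feasibility and the frame. Tight subsets of $M$ stay tight.

The maximal in-tight subsets of $M$ are disjoint, and so are the maximal out-tight subsets. We can therefore choose disjoint in-tight head groups that contain the support of $i$ in $M$, and disjoint out-tight tail groups that contain the support of $o$ in $M$. Choose them with the least total cardinality.

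No head group $G$ crosses a tail group $G'$. Otherwise
$$i(G)+o(G')=p(G)+\bar p(G')\le p(G-G')+\bar p(G'-G)\le i(G-G')+o(G'-G),$$
and $G-G'$ could replace $G$.

*Step 3: rounding in $M$.* Put $\sigma=\operatorname{fr}(i(u))$, $a=o_\alpha(M)$, $b=i_\beta(M)$ and $\omega=i_\beta(X)+o_\alpha(Y)$. The numbers
$$g(X)=\omega+a,\qquad g(V-Y)=\omega+b,\qquad \gamma=o_\alpha(V)+i_\beta(V)\equiv\omega+a+b+\sigma$$
are integers. So $a\equiv b\equiv-\sigma$. Since $i(M)$ and $o(M)$ are integers, $\alpha(M)=a+i(M)-b$ is an integer, and
$$g(V-X)=\gamma-i_\alpha(X)-o_\beta(M)-o_\beta(Y)\equiv-\sigma.$$

Give a head group size $i(G)$ and $z_G=i_\alpha(G)$. Give a tail group size $o(G)$ and $z_G=o_\alpha(G)$. Let $A=g(X)$ and $B=g(V-X)+\sigma$. Then (2) follows from (1), and $A+B=\alpha(V-X)+\beta(X)+\sigma>z(M)$.

Apply Lemma 2.5. Exactly one tail group and one head group remain fractional. Raise the first by $\sigma$ and lower the second by $\sigma$. The new $z$ is integral, and no $z(Z)$ has grown by more than $\sigma<1$. So (2) still holds. Lemma 2.3(ii) realizes the new values by integral class degrees inside each group.

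*Step 4: the remaining vectors.* Primes denote the new plan, and unprimed symbols the plan at the end of Step 2. Lower $i_\beta(u)$ by $\sigma$, and keep the rest of $\alpha$ on $X$ and of $\beta$ on $Y$. Put $\theta=\lceil\gamma_\alpha\rceil-\gamma_\alpha$, $\gamma'_\alpha=\gamma_\alpha+\theta$ and $\gamma'_\beta=\gamma_\beta-\theta$. These data determine $e'$ on subsets of $X$ and of $Y$, through the formulas in (1).

Four vectors remain to be chosen. Their totals are forced by $\gamma'_\alpha$ and $\gamma'_\beta$.

| Vector | Permitted support | Total | Must serve |
|---|---|---|---|
| $i'_\beta$ on $X$ | $X-Q$ | $i_\beta(X)-\theta$ | $p-i'_\alpha+e'$ |
| $o'_\beta$ on $X$ | $X-P$ | $o_\beta(X)-\theta+\sigma$ | $\bar p-o'_\alpha+e'$ |
| $i'_\alpha$ on $Y$ | $Y-P$ | $i_\alpha(Y)+\theta+\sigma$ | $p-i'_\beta+e'$ |
| $o'_\alpha$ on $Y$ | $Y-Q$ | $o_\alpha(Y)+\theta-\sigma$ | $\bar p-o'_\beta+e'$ |

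The totals are integers greater than $-1$, so they are nonnegative. It follows that $\beta'(Y)\le2\gamma'_\beta$. Hence $e'$ is positive on at most one member of any subpartition of $Y$.

Each old vector serves the unprimed version of its function. Compare the new functions with the old ones.

- The first two functions do not increase, because $e'\le e$ on subsets of $X$.
- On a set $Z\subseteq Y$ with $e'(Z)>0$, each of the last two functions increases by at most $\theta$.
- On a set $Z\subseteq Y$ with $e'(Z)=0$, the third increases by at most $\sigma[u\in Z]$, and the fourth does not increase.

So each new function is less than 1 on sets that miss the permitted support. Its sum over any subpartition is less than the required total plus 1. The new functions are integral, and the permitted supports are nonempty by (a). Lemma 2.3(i) therefore supplies the four vectors.

The integers $\alpha'(X)-\gamma'_\alpha$ and $\beta'(Y)-\gamma'_\beta$ exceed $-1$, so (1) is valid for the new plan. The totals give $g'(X)=A=p(X)$, $g'(V-X)=B$ and $g'(V-Y)=\bar p(Y)$.

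Apply Lemma 2.1 to the family consisting of $X$, $V-Y$, the head groups and the complements of the tail groups. Subsets of $X$ and of $Y$ have $e'\le f'$ by the table. Sets $X\cup Z$ with $Z$ closed have it by (2). A subset $Z$ of $M$ that crosses no head group either lies in one or splits none, so $i'(Z)\ge p(Z)$. The same holds for tails. Thus the new plan is feasible, and $X,Y$ is a frame for it. □

**Lemma 4.2** *Let $x$ be a fractional cover of size $\gamma$ with integral degrees and with $x(th)=\frac12$. Assign classes to its other edges, and consider the resulting plan. Let $X,Y$ be disjoint nonempty sets, tight for $x$, with $t,h\in X$. Assume the following.*

*(a) Each edge of class $\alpha$ has an end in $X$, and each such end is a tail in $P$ or a head in $Q$. Each edge of class $\beta$ has an end in $Y$, and each such end is a tail in $Q$ or a head in $P$.*

*(b) On $X\cup Y$ the plan is integral, except that $o_\beta(t)\equiv i_\beta(h)\equiv\frac12$. Also $o_\alpha(M)\equiv i_\beta(M)\equiv\frac12$.*

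*Then there is a cover of size $\gamma$.*

**Proof:** Here $i,o,f$ refer to $x$. For $Z\subseteq M$ we have $e_x(X\cup Z)=f(X)+\alpha(Z)$.

Apply Lemma 2.5 with each vertex of $M$ forming both a head group and a tail group. The sizes are its degrees and the values $z$ are its $\alpha$-degrees. Take $A=\rho_x(X)$ and $B=\rho_x(V-X)$. We have $A+B>\alpha(M)$, because an edge of class $\beta$ goes from $t$ to $Y$.

Adjust the $\beta$-degrees so that $i$ and $o$ are preserved. This is permitted, since a vertex with a fractional value carries both classes. Now the only fractional tail entries in $M$ are at one vertex $t_1$, and the only fractional head entries are at one vertex $h_1$. Both vertices lie outside $P\cup Q$, and

$$f(X)+z(Z)\le f(X\cup Z)\qquad(Z\subseteq M).\tag{5}$$

*An integral solution with one possibly illegal edge.* Lower $o_\alpha(t_1)$, $i_\alpha(h_1)$, $o_\beta(t)$ and $i_\beta(h_1)$ by $\frac12$. Raise $o_\beta(t_1)$ and $i_\beta(h)$ by $\frac12$. The result is an integral plan of size $\gamma-1$. Together with one edge $th_1$ it has the degrees of $x$.

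We claim that this plan is feasible for $p-\rho_{th_1}$ and has frame $X,Y$. By Lemma 2.1 it suffices to check that $e(Z)+[t,h_1\in Z]\le f(Z)$ for the four forms in (1), with equality at $X$ and $Y$. On subsets of $Y$ or $M$ nothing has changed. On subsets of $X$ the function $e$ has grown by at most $\frac12$, and now $e(X)=f(X)$. On $X\cup Z$ the left side is at most $f(X)+z(Z)+\frac12$. Integrality and (5) prove the claim.

Apply Lemma 2.4 and add $th_1$. The resulting edge set $F$ satisfies $p$, and only $th_1$ can be illegal. It contains an edge $t_1r$ with $r\in Y\cap P$, and an edge from $Y$ to $h$.

*Choosing an edge inside $X$.* Consider the subsets of $X$ that contain $t,h$ and are tight for $F$. The set $X$ is one. Two of them that are not nested must cross. It is impossible that one is in-tight and the other out-tight, since then no edge would join their intersection to the complement of their union, whereas an edge joins $h$ to $Y$. So their intersection is tight.

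Hence there is a smallest such set $X_1$. Since $f(X_1)\ge x(th)>0$, some edge $t_2h_2$ of $F$ lies inside $X_1$. It has class $\alpha$, so $t_2\in P$ and $h_2\in Q$.

*The exchange.* Let
$$F'=F-\{th_1,\ t_1r,\ t_2h_2\}+\{tr,\ t_1h_2,\ t_2h_1\}.$$
The degrees are unchanged. All edges are legal, since $t\notin P$. The set $Y$ is still tight, and $e_{F'}(X)=f(X)-1$. No subset of $X$, $Y$ or $M$ gains an inner edge. For $Z\subseteq M$,
$$e_{F'}(X\cup Z)=f(X)-1+z(Z)+\tfrac12[t_1\in Z]+\tfrac12[h_1\in Z].$$
By (5) this is at most $f(X\cup Z)$, with equality only if $t_1,h_1\in Z$.

Suppose $F'$ does not satisfy $p$. By Lemma 2.1 some violated set $W$ does not cross $Y$. By the preceding paragraph it crosses $X$. One set $C\in\{X,V-X\}$ has $\rho_{F'}(C)=p(C)+1$. Hence
$$\rho_{F'}(W)+\rho_{F'}(C)\le p(W)+p(C)\le p(W\cap C)+p(W\cup C).$$
The sets $W\cap C$ and $W\cup C$ cross neither $X$ nor $Y$, so they are not violated. Thus both are in-tight, and no edge joins $W-C$ and $C-W$.

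Put $U=W$ if $C=X$, and $U=V-W$ otherwise. Then $U\cap X$ and $U\cup X$ are tight for $F'$, and no edge of $F'$ joins $U-X$ and $X-U$.

As $F$ satisfies $p$, the set $U\cap X$ does not contain both $t_2$ and $h_2$, and it is also tight for $F$. By the choice of $X_1$ it misses $t$ or $h$. Both of these are joined to $Y$ in $F'$, so $Y\not\subseteq U$. Since $U$ splits $X$ and does not cross $Y$, it is disjoint from $Y$.

Tightness of $U\cup X$ now forces $t_1,h_1\in U$. The edges $t_1h_2$ and $t_2h_1$ then force $t_2,h_2\in U$, a contradiction. □

## 5 Augmentation theorem

Fix an integer $\gamma$. Let $R$ be the polytope of fractional covers of size $\gamma$, and assume $R\ne\emptyset$. We maximize a degree, or the weight of an edge, over $R$. When the maximum is fractional, the dual solution will lead to one of the two situations of Section 4.

In both cases the optimal dual solution satisfies (3), with $\lambda$ the multiplier of the size constraint. Build its spine, and let $x$ be a primal optimum. Every member of $\mathcal L$ is in-tight for $x$.

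Call an edge in the support of $x$ *full* if it has equality in (3). Assign a class to each full edge. The tree path of a full edge of class $\alpha$ contains $c_0$, so the edge has an end in $V_0$. The depths $D^-$ of its tail and $D^+$ of its head equal the ceilings $O_\alpha$ and $I_\alpha$ at their positions. The same holds for class $\beta$, with $c_m$ and the $\beta$-ceilings.

Consider the plan formed by the full edges. Write $o_\alpha[j]=o_\alpha(V_j)$, and similarly for the other three vectors. The weight of full edges that enter the set of arc $k$ is
$$C_k=\begin{cases}o_\alpha(V-W_k)+i_\beta(W_k)&\text{if arc $k$ is backward,}\\ i_\alpha(V-W_k)+o_\beta(W_k)&\text{if arc $k$ is forward.}\end{cases}$$
The definition of the ceilings gives

$$\sum_k\ell_kC_k+\sum_j\Big(I_\alpha(j)\,i_\alpha[j]+I_\beta(j)\,i_\beta[j]+O_\alpha(j)\,o_\alpha[j]+O_\beta(j)\,o_\beta[j]\Big)=\lambda(\gamma_\alpha+\gamma_\beta).\tag{6}$$

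This is a linear identity. It holds for arbitrary real position totals, provided each class has equal head and tail sums. We will apply it to signed changes of the totals.

Frames arise in the following way.

(F) Suppose $I_\alpha(H)=I_\beta(H)$ and $O_\alpha(T)=O_\beta(T)$, where $k\le H<l$ and $k\le T<l$. Then $X=W_k$ and $Y=V-W_l$ are disjoint nonempty tight sets. The $\alpha$-ceilings exceed the $\beta$-ceilings at the positions of $X$, and the reverse holds in $Y$. By (4), the full edges satisfy condition (a) of Lemma 4.2.

**Lemma 5.1** *If the maximum of $i(u)$ over $R$ is not an integer, there is a cover of size $\gamma$. The same holds for $o(u)$.*

**Proof:** The second statement follows from the first by reversing edges and replacing $p$ with $\bar p$. Let $\eta$ be the maximum of $i(u)$. Here $\kappa$ is the indicator of $u$, and every edge of $x$ is full.

*The fractional position totals.* No edge lies inside a piece of a level, since its tree path would avoid the spine. So a piece $G$ of an in-level has $i(G)=p(G)$, and a piece of an out-level has $o(G)=\bar p(G)$.

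Call the pair $(i_\alpha[j],i_\beta[j])$ *regular* if, for every $\tau>0$, the entries whose ceiling is at least $\tau$ have an integral sum. Define regular tail pairs in the same way. These sums are the total degrees of the levels. So all pairs are regular, except for the head pair at $j^*=\pi(u)$.

At $j^*$ each sum is congruent to 0 or $\eta$, and the sum for $\tau=D^+(u)$ is congruent to $\eta$. There are at most two different sums. After exchanging $\alpha$ and $\beta$ if necessary, we are in one of two cases, which we record by a number $\chi$.

- Case $\chi=0$: $I_\beta(j^*)>0$, and the pair becomes regular when $\eta$ is subtracted from $i_\beta[j^*]$.
- Case $\chi=1$: $I_\beta(j^*)>I_\alpha(j^*)>0$, and the pair becomes regular when $\eta$ is moved from $i_\beta[j^*]$ to $i_\alpha[j^*]$.

Call the totals after this change *corrected*. A corrected total can be fractional only if its ceiling is zero, or if the two ceilings of its pair are equal and positive. In the latter event the pair has an integral sum.

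If some position $T$ has $O_\alpha(T)=O_\beta(T)>0$, put $a=o_\alpha[T]$. If some position $H$ has $I_\alpha(H)=I_\beta(H)>0$, let $b$ be the corrected $i_\beta[H]$. When the position does not exist, put $a=0$ or $b=0$ and omit the terms that involve it.

Let $\omega_1,\omega_2,\omega_3,\omega_4$ be the sums of $i_\beta,o_\alpha,i_\alpha,o_\beta$ respectively over the positions where the corresponding ceiling is zero. Put $\omega=\omega_1+\omega_2$. The three sums $o(V)$, $i(V)$ and $o_\alpha(V)+i_\beta(V)$ all equal $\gamma$. Hence

$$\omega_2+\omega_4\equiv0,\qquad\omega_1+\omega_3+(1-\chi)\eta\equiv0,\qquad\omega+a+b+\eta\equiv0.\tag{7}$$

By Lemma 3.2 and the step rule, the zeros of $I_\beta$ precede every backward arc and the zeros of $O_\alpha$ follow every backward arc. The zeros of $O_\beta$ precede every forward arc and the zeros of $I_\alpha$ follow every forward arc. With (7) this gives $0\equiv C_k\equiv L_k$, where

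$$L_k=\begin{cases}\omega+a[T\ge k]+b[H<k]+\eta[j^*<k]&\text{if arc $k$ is backward,}\\ a[T\ge k]+b[H<k]+\chi\eta[j^*<k]&\text{if arc $k$ is forward.}\end{cases}$$

*A signed change.* Regard $\omega,a,b,\eta$ as four symbols, and let $N$ be the set of those with nonintegral value. By (7) their fractional parts sum to an integer $n$, with $1\le n<|N|$. Take any $n$-element set $S\subseteq N-\eta$ that contains $\omega$ if $\omega\in N$. For each symbol $\xi$ put $\delta\xi=\operatorname{fr}(\xi)-[\xi\in S]$. These four numbers sum to zero, and $\delta\eta>0$.

We choose $\delta\omega_1,\dots,\delta\omega_4$ with three properties: $\delta\omega_1+\delta\omega_2=\delta\omega$; the changes satisfy (7) with equality; and $\delta\omega_s=0$ whenever $\omega_s$ is an integer.

If $\omega_2$ is fractional, so is $\omega_4$. When $\chi=0$, assign $-\delta\eta$ to a fractional one of $\omega_1,\omega_3$, and zero to the other. When $\chi=1$, assign zero to both. The equations then determine $\delta\omega_2$ and $\delta\omega_4$.

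If $\omega_2$ is an integer, put $\delta\omega_2=\delta\omega_4=0$, $\delta\omega_1=\delta\omega$ and $\delta\omega_3=-\delta\omega-(1-\chi)\delta\eta$. If $\omega_3$ is also an integer then $\omega\equiv-(1-\chi)\eta$, and the choice of $S$ gives $\delta\omega_3=0$.

Now change the position totals as follows.

- Move $\delta a$ from $o_\beta[T]$ to $o_\alpha[T]$, and $\delta b$ from $i_\alpha[H]$ to $i_\beta[H]$.
- Add $\delta\eta$ to $i_\beta[j^*]$, and subtract $\chi\,\delta\eta$ from $i_\alpha[j^*]$.
- Add $\delta\omega_1,\dots,\delta\omega_4$ to $i_\beta[0]$, $o_\alpha[m]$, $i_\alpha[m]$, $o_\beta[0]$ respectively. Each nonzero addition is made at ceiling zero.

The classes stay balanced, the size is unchanged, and $C_k$ changes by $L_k(\delta)$. So (6) gives
$$\sum_k\ell_kL_k(\delta)=-\big(I_\beta(j^*)-\chi I_\alpha(j^*)\big)\,\delta\eta<0.$$
Each $L_k(\delta)$ is an integer, so one of them is at most $-1$.

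Let $J$ be the set of symbols of $N$ that occur in this $L_k$. The fractional parts over $J$ sum to a positive integer that is at most $|S\cap J|-1$. So $|S\cap J|\ge2$. The changes over $N-J$ sum to at least 1, so $|N-J|\ge2$. Hence $|N|=4$ and $|J|=2$. The fractional parts sum to 1 over each of $J$ and $N-J$, so $n=2$ and $J=S$.

*The frame.* We may therefore take $S=\{\omega,a\}$. This gives a backward arc $k$ with $k\le H$ and $k\le T$. Taking $S=\{\omega,b\}$ gives a backward arc $l$ with $H<l$, $T<l$ and $l\le j^*$. By (F), $X=W_k$ and $Y=V-W_l$ form a frame, with $X$ in-tight and $Y$ out-tight.

We check the hypotheses of Lemma 4.1. Condition (a) is Lemma 3.2. For (b), take as cells the pieces of the levels of heights $I_\alpha(j),O_\alpha(j)$ at the positions of $X$, and of heights $I_\beta(j),O_\beta(j)$ at the positions of $Y$. By (4) they lie in the required blocks. Since $i_\beta[j^*]\equiv\eta$, the vertex $u$ belongs to the chosen in-level at $j^*$ but to none of its pieces. So $u\in Y\cap P$.

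Finally, $I_\beta$ and $O_\alpha$ are positive at every position between the backward arcs $k$ and $l$. The pieces of the corresponding levels give (c). □

**Lemma 5.2** *Suppose $x\in R$ has integral degrees and maximizes $x(th)$ over $R$, and $\mu=x(th)$ lies strictly between 0 and 1. Then there is a cover of size $\gamma$.*

**Proof:** Now $\kappa=0$, $d(t,h)=\lambda-1$, and every edge of $x$ other than $th$ is full.

The tree path from $t$ to $h$ meets the spine. Otherwise some arc off the spine cuts off a tight set whose only inner edge is $th$. This is impossible, since $f$ is integral. So
$$d(t,h)=D^-(t)+d(c_{\pi(t)},c_{\pi(h)})+D^+(h).$$

Let $T$ be the position where $O_\alpha=O_\beta$, and $H$ the position where $I_\alpha=I_\beta$, if these exist. At a vertex outside $V_T$ all outgoing full edges have the same class. At a vertex outside $V_H$ all incoming full edges have the same class.

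Since the degrees are integral, we can choose a full edge leaving $t$ and a full edge entering $h$. Put $s=1$ if the first has class $\alpha$, and $s=0$ otherwise. Put $s'=1$ if the second has class $\beta$, and $s'=0$ otherwise.

Correct the two position totals to which these two ends contribute by adding $\mu$. All corrected totals are integers, except possibly the tail pair at $T$ and the head pair at $H$. Each of those pairs has an integral sum. Let $a$ and $b$ be the corrected $o_\alpha[T]$ and $i_\beta[H]$, taken as zero if the position does not exist.

From $o_\alpha(V)+i_\beta(V)=\gamma-\mu$ we get $a+b+(1-s-s')\mu\equiv0$. Each $W_k$ is tight and the degrees are integral, so $0\equiv\rho_x(W_k)\equiv L_k(a,b)$, where
$$L_k(a,b)=a[T\ge k]+b[H<k]+\mu\big([t\notin W_k][h\in W_k]-s[t\notin W_k]-s'[h\in W_k]\big).$$

*Claim.* Let $\delta a\equiv a$ and $\delta b\equiv b$ lie in $(-1,1)$, with $\delta a+\delta b+(1-s-s')\mu=0$. Then $L_k(\delta a,\delta b)\le-1$ for some $k$.

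To prove the claim, start from the uncorrected totals. Move $\delta a$ from $o_\beta[T]$ to $o_\alpha[T]$, and $\delta b$ from $i_\alpha[H]$ to $i_\beta[H]$. Subtract $\mu$ from the two chosen totals, and add $\mu$ to the weight of $th$.

The classes stay balanced, and each position keeps its total in-degree and out-degree. So the expressions for the weight entering $W_k$ and the weight leaving $W_k$ both change by $L_k(\delta a,\delta b)$. By (6) and the formula for $d(t,h)$,
$$\sum_k\ell_kL_k(\delta a,\delta b)=\mu\,(d(t,h)-\lambda)=-\mu.$$
Each $L_k(\delta a,\delta b)$ is an integer, and the claim follows.

*Case 1: $s=s'$.* Put $w=(1-2s)\mu$. Choose $\delta a\equiv a$ in $(-1,1)$ with $w\,\delta a\le0$, and put $\delta b=-w-\delta a$. The numbers $\delta a,\delta b,w$ lie in $(-1,1)$ and sum to zero. So every partial sum of them exceeds $-1$. Each $L_k(\delta a,\delta b)$ is such a partial sum, contradicting the claim.

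*Case 2: $s\ne s'$.* By symmetry assume $s=0$ and $s'=1$. Then $a+b\equiv0$, and the last term of $L_k$ is $-\mu[t,h\in W_k]$. If $a$ were an integer, $\delta a=\delta b=0$ would contradict the claim.

Take $\delta a=\operatorname{fr}(a)-1=-\delta b$. The claim gives an arc $k$ with $k\le T$, $k\le H$ and $t,h\in W_k$. Integrality of $L_k$ gives $\operatorname{fr}(a)=\mu$. Next take $\delta b=\operatorname{fr}(b)-1=-\delta a$. This gives an arc $l$ with $H<l$ and $T<l$, and $\operatorname{fr}(b)=\mu$. Hence $\mu=\frac12$.

By (F), the sets $X=W_k$ and $Y=V-W_l$ satisfy condition (a) of Lemma 4.2. Condition (b) holds because $V_H$ and $V_T$ lie in $M$, and both chosen edges have class $\beta$. That lemma gives the cover. □

**Theorem 5.3** *Let $\mathcal P$ be a partition of $V$ into at least two nonempty blocks. Let $p$ be an integer-valued crossing supermodular function on a crossing family of nonempty proper subsets of $V$. Then*
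$$OPT=\lceil OPT^*\rceil=\max\Big\{\Big\lceil \frac{p(\mathcal K)}{w}\Big\rceil:\ w\in\{1,2,3\},\ \mathcal K\text{ has width at most }w\Big\}.$$

**Proof:** Lemma 3.3 gives the second equality. For the first, we show by induction on the integer $\gamma$ that $R\ne\emptyset$ implies the existence of a cover of size $\gamma$. The case $\gamma=0$ is trivial.

Take each vertex $v$ in turn and maximize $i(v)$ over $R$. If the maximum is fractional, Lemma 5.1 finishes the proof. Otherwise raise $p(\{v\})$ to the maximum. A singleton crosses no set, so $p$ remains crossing supermodular. The new $R$ is nonempty, and $i(v)$ is constant on it. Do the same with $o(v)$ and $p(V-v)$.

Now all members of $R$ have the same integral degrees. Choose an edge $th$ whose maximum weight over $R$ is positive. If the maximum is less than 1, apply Lemma 5.2. Otherwise take $th$, and apply induction to $p-\rho_{th}$ and $\gamma-1$. □

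## 6 Related results

### 6.1 Two blocks determine the optimum

For distinct blocks $P,Q$, let $OPT(P,Q)$ be the optimum when only the edges inside $P$ and the edges inside $Q$ are forbidden.

**Corollary 6.1** *Under the hypotheses of Theorem 5.3, $OPT=\max_{P\ne Q}OPT(P,Q)$.*

**Proof:** Clearly $OPT\ge OPT(P,Q)$ for every pair. Take an optimal cross-free dual solution for $OPT^*$. By Lemma 3.1 it remains dual feasible when all but two suitable blocks $P,Q$ are unrestricted. So $OPT(P,Q)\ge\lceil OPT^*\rceil=OPT$. □

### 6.2 Crossing families

Let $p\equiv1$ on a nonempty crossing family $\mathcal I$. We use the notation of [9]. The family $\mathcal O$ consists of the complements of the members of $\mathcal I$. A subscript $P$ restricts a family to its members contained in $P$. The number $\|\cdot\|$ is the largest number of pairwise disjoint members. Put
$$\Phi=\max\{\|\mathcal I\|,\ \|\mathcal O\|,\ \|\mathcal I_P\|+\|\mathcal O_P\|:P\in\mathcal P\},$$
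and let $\Phi(P,Q)$ be the same maximum using only the blocks $P$ and $Q$.

The problem that defines $OPT(P,Q)$ is the generalized problem of [9], in which the vertices outside $P\cup Q$ are "mixed" elements. Corollary 6.2 of [9] says that $OPT(P,Q)=\Phi(P,Q)+1$ if this instance is one of the six types of blocker, and that $OPT(P,Q)=\Phi(P,Q)$ otherwise. Combining this with Corollary 6.1 and Theorem 5.3 gives the following.

**Corollary 6.2** *For a nonempty crossing family and any partition into at least two blocks, $OPT$ is $\Phi$ or $\Phi+1$. The following are equivalent:*

*(i) $OPT=\Phi+1$;*

*(ii) some two blocks $P,Q$ with $\Phi(P,Q)=\Phi$ give a blocker;*

*(iii) for some $w\in\{1,2,3\}$, a list of $w\Phi+1$ members of $\mathcal I$ has width at most $w$.* □

### 6.3 Sharpness

Let $V=\{1,\dots,6\}$, with blocks $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. Let $p\equiv1$ on the cross-free family
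$$\{2\},\quad\{3\},\quad\{6\},\quad\{1,3\},\quad V-\{2,4\},\quad V-\{1\},\quad V-\{4\},\quad V-\{5\}.$$

List $\{2\}$ and $V-\{1\}$ twice and the other sets once. The only edges that enter more than three of these ten entries are the illegal edges $1\to2$ and $4\to3$. So $OPT^*\ge10/3$.

Put weight $\frac23$ on $1\to6$ and $5\to2$. Put weight $\frac13$ on $1\to3$, $2\to3$, $5\to3$, $4\to1$, $4\to2$ and $4\to6$. This is a fractional cover of size $10/3$. Hence $OPT^*=10/3$ and $OPT=4$, so the rounding in Theorem 5.3 is needed.

For $w\le2$ the ratio $p(\mathcal K)/w$ is a multiple of $\frac12$ that is at most $10/3$, so it is at most 3. Thus width three is needed.

Finally, the edges $1\to6$, $5\to2$, $4\to3$ satisfy $p$ and violate only the block $\{3,4\}$. The edges $1\to2$, $4\to6$, $5\to3$ satisfy $p$ and violate only the block $\{1,2\}$. So a single block does not suffice in Corollary 6.1.

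## 7 Polynomial algorithm

Compute $\gamma=\lceil OPT^*\rceil$, and start with the integral vector $F=0$. Process the legal edges once each, in any order. For an edge $uv$, maximize $x(uv)$ over the fractional covers $x\ge F$ of size $\gamma$. Set $F(uv)$ to the integer part of the maximum.

The linear program stays feasible after each step. Apply Theorem 5.3 to the final function $p-\rho_F$, adding arbitrary legal edges if necessary. This gives a cover $x\ge F$ of size $\gamma$. It was feasible at the time each edge $uv$ was processed, so $x(uv)\le F(uv)$. Hence $F=x$, and $F$ is an optimal cover.

The method solves at most $|V|(|V|-1)+1$ linear programs. In the augmentation problem each has polynomial size. Indeed, the covering constraints say that $D+x$ admits a flow of value $k$ from a fixed root to each other vertex, and a flow of value $k$ back. For general $p$, the ellipsoid method [11] solves the programs when a separation oracle is available.

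**Theorem 7.1** *The multipartite digraph edge-connectivity augmentation problem can be solved in polynomial time, for any number of blocks and with $k$ and the edge multiplicities given in binary.*

*More generally, let $p$ be as in Theorem 5.3. Suppose we are given an integer upper bound on $p$, and an oracle that for any rational $x\ge0$ returns a violated inequality $\rho_x(Z)\ge p(Z)$ if there is one. Then an optimal cover can be found in time polynomial in $|V|$ and the bit length of the bound.* □
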